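# Communication and Memory Limits of Empirical Localization for Unnormalized Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical localization yields Fisher efficient estimators of discrete models without their normalization constants, but it uses the whole table of observed patterns. We determine how far this requirement can be reduced, allowing unrestricted interaction between machines or repeated passes over the data. We consider black-box exponential models on $\{\pm1\}^d$ with a fixed number of bounded parameters, bounded features, nondegenerate Fisher information, and almost all mass on $N$ unknown patterns. The sample size is $n\le N^3$. Put $\varrho=(n/k+B)/N$ if $k$ machines share the data and exchange $B$ bits, and $\varrho=Ls(n+N)/N^2$ if one machine makes $L$ passes with $s$ bits of memory. For budgets between a polynomial in $d$ per machine and $n$ in total, the minimax squared error is $\min\{1,1/n+1/(n\varrho)\}$, up to a factor $O(d\log^4N)$. Fisher efficiency is attainable when $\varrho\gg d\log N$. When $\varrho\ll\log^{-2}N$, neither the parameter nor the log normalization constant can be estimated uniformly at the rate $n^{-1/2}$. The main tool is a bound on the Fisher information of an interactive protocol whose players hold random subsets of one hidden set.

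**Keywords:** unnormalized model, empirical localization, Fisher efficiency, communication complexity, multi-pass estimation

## 1. Introduction

The maximum likelihood estimator (MLE) of an exponential model depends on the data only through a sum of features, which is cheap to store and to transmit. Its expensive part is the normalization constant. Contrastive divergence (Hinton, 2002) and ratio matching (Hyvärinen, 2007) avoid that constant, generally at some loss of statistical efficiency. Takenouchi and Kanamori (2017) showed that the loss is avoidable. Their localized pseudo-spherical divergence evaluates the model only at observed patterns, and its minimizer is Fisher efficient when the model is fixed and $n\to\infty$. The same construction estimates the normalization constant at the rate $n^{-1/2}$. Uehara et al. (2020) and Takenouchi (2026) extended the approach. In the discrete case these estimators are nonlinear in the pattern counts, so their direct implementation needs the full frequency table.

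Related resource questions have been studied for collision statistics. Crouch et al. (2016) and Diakonikolas et al. (2019) obtained trade-offs between samples and memory. The communication lower bounds of the latter require that no machine be revisited. Dinur (2020) and Lovett and Zhang (2023) gave streaming bounds for detecting repeats, and Woodruff and Zhang (2012) treated distributed distinct counting for worst-case inputs. For two parties, sharp interactive bounds are known for the gap-Hamming problem (Chakrabarti and Regev, 2012) and for estimating correlations (Hadar et al., 2019; Liu, 2023). Fisher efficiency combines several of these difficulties. There are many parties, the data are i.i.d., each pattern may recur many times, and a relative change of order $n^{-1/2}$ must be detected.

In this paper, we bound the error of all black-box estimators under a communication or memory budget, with any number of rounds or passes. The bounds cover every choice of localized divergence and every sub-sampling or sketching scheme. We also construct a localized estimator that matches them up to powers of $d$ and $\log N$. Up to these factors, once each machine can send a short summary, efficiency requires either $N$ observations per machine or $N$ bits of communication. For a single machine and $n\ge N$, it requires the product of passes, memory and sample size to reach $N^2$.

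Section 2 describes the setting, and Section 3 states the information inequality. Section 4 constructs the estimator, and Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2. Settings

Let $\mathcal X=\{\pm1\}^d$, and consider
$$q_\theta(\boldsymbol x)=\exp\{\psi_0(\boldsymbol x)+\theta^T\phi(\boldsymbol x)\},\qquad Z_\theta=\sum_{\boldsymbol x\in\mathcal X}q_\theta(\boldsymbol x),\qquad\theta\in\mathbb R^m .$$
The data are $n$ independent observations from $p=q_{\theta_0}/Z_{\theta_0}$. The Fisher information is $I=\operatorname{Cov}_p(\phi)$.

Fix $m$ and $0<\kappa\le1/(2m)$, and let $N\le2^d$ be a power of two. The class $\mathcal Q$ consists of all triples $(\psi_0,\phi,\theta_0)$ such that
$$|\psi_0|\le2^d,\quad\|\phi\|\le1,\quad\|\theta_0\|\le1,\quad\lambda_{\min}(I)\ge\kappa,\quad\max_{|A|\le N}p(A)\ge1-1/N. \tag{1}$$
Limits are taken as $N\to\infty$, and everything except $m$ and $\kappa$ may vary with $N$. The positive constants $c,C$ depend at most on $m,\kappa$.

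The model is a *black box*. Each observation arrives with its values of $\psi_0$ and $\phi$. An estimator may also request these values at up to $2^d/(100N)$ adaptively chosen patterns in total. Empirically localized estimators make no such requests. Computation and a shared random seed are free. We consider two types of estimator.

- A **distributed estimator** has $k$ machines with $n/k$ observations each. They write at most $B$ bits on a common board, in any number of rounds. The board and the seed determine the next speaker and the final estimate.
- A **multi-pass estimator** reads the same data sequence $L$ times and retains $s$ bits between observations. Its updates may depend on the position, the pass number and the seed. The final state and the seed determine the estimate.

We define the *coverage ratio* $\varrho$, and assume the following budget conditions throughout:
$$\begin{array}{lll}
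\text{distributed:}&\varrho=\dfrac{n/k+B}{N},&kd^{m+2}\le B\le n\le N^3,\\[2mm]
\text{multi-pass:}&\varrho=\dfrac{Ls(n+N)}{N^2},&d^{m+2}\le s,\quad Ls\le n\le N^3 .
\end{array}\tag{2}$$
For either type, the minimax squared error $\mathcal R$ is the infimum of the numbers $\varepsilon$ for which some estimator satisfies
$$\sup_{\mathcal Q}\Pr(\|\hat\theta-\theta_0\|^2>\varepsilon)\le1/4 .$$

**Remark 1** If the function $\theta\mapsto Z_\theta$ were known, $O(\log N)$ bits per machine, or $O(\log N)$ bits of memory and one pass, would suffice to approximate the MLE. The costs found below are therefore due to the missing normalization.

## 3. Fisher Information of Transcripts

Let $V$ be a finite set and let $0<\rho,\eta\le1/2$. A hidden set $S$ contains each $x\in V$ independently with probability $\rho$, and we write $b_x=1\{x\in S\}$. Given $S$, each of the lists $Y_1,\dots,Y_M$ contains each element of $S$ independently with probability $\eta$.

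A *transcript* is a random variable $\Pi$ with at most $e^H$ values such that
$$\Pr(\Pi=\pi\mid S,Y_1,\dots,Y_M)=\prod_{j=1}^Mf_j(\pi,Y_j),\qquad f_j\ge0 .\tag{3}$$
Every interactive protocol among the holders of the lists has this form once its shared seed is fixed.

For $x\in S$, put $z_{jx}=(\eta-1\{x\in Y_j\})/(1-\eta)$. Define
$$\Sigma=\sum_{x\in V}\frac{\rho-b_x}{1-\rho}-\sum_{j=1}^M\sum_{x\in S}z_{jx},\qquad
\Omega=\sum_{j=1}^{\lfloor M/2\rfloor}\sum_{x\in S}z_{2j-1,x}\,z_{2j,x}.$$
The variable $\Sigma$ is the score for $\log\eta$ when $\rho\eta$ is held fixed. This direction shrinks the hidden set without changing the distribution of any single list. The variable $\Omega$ is the score for a correlation between paired lists. For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

**Theorem 2** *There is a universal constant $C$ such that every transcript satisfies*
$$\text{(a)}\quad\|\mathbb E[\Sigma\mid\Pi]\|_2^2\le CM(1+H)\log(2M|V|),\qquad\qquad
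\text{(b)}\quad\|\mathbb E[\Omega\mid\Pi]\|_2^2\le C\eta H .$$

The proof is given in Appendix A. Part (a) is the main inequality. For constant $\eta$, a logarithmic number of lists determines $S$ with high probability. Merging the players into two parties would therefore make the problem easy, and so cannot prove (a).

**Remark 3** For two lists, part (b) is an infinitesimal counterpart of the bounds of Hadar et al. (2019) and Liu (2023). Our proofs use pinning (Montanari, 2008; Raghavendra and Tan, 2012) and Hellinger arguments for protocols (Bar-Yossef et al., 2004; Jayram, 2009). Fisher information was used for communication bounds by Barnes et al. (2020), and posterior variance by Braverman et al. (2020) and Sawettamalya and Yu (2026).

## 4. Estimation with Anchored Likelihoods

We use $o(n)$ observations to choose *anchor sets* $A_i\subset\mathcal X$, and call the remaining observations test observations. Let $Z_A(\theta)=\sum_{\boldsymbol x\in A}q_\theta(\boldsymbol x)$. The estimator maximizes the concave function
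$$\sum_{i\ \mathrm{test}}1\{\boldsymbol x_i\in A_i\}\{\theta^T\phi(\boldsymbol x_i)-\log Z_{A_i}(\theta)\}\tag{4}$$
over $\|\theta\|\le2$, up to an error $o(1)$. We represent $Z_A$ by its Taylor coefficients of degree at most $\lceil\log N\rceil$. These take $O(d^{m+1})$ bits and can be accumulated one pattern at a time.

Let $\ell\to\infty$ be an integer with $\ell\le\log\log N$. There are three constructions.

1. **Local anchors.** Each machine uses the distinct patterns among its first $K=\lfloor n/(k\ell)\rfloor$ observations. Put $r=0$.
2. **Shared anchors.** The first $K=\lfloor cB/d\rfloor$ observations are published, and all machines use their distinct patterns. Put $r=0$.
3. **Multi-pass anchors.** Put $K=L\lfloor cs/d\rfloor$, $w=\lceil\ell^3N\log N\rceil$ and $r=\lfloor n/(\ell w)\rfloor$. The sequence begins with $\ell$ pilot observations, then $K$ observations whose patterns form a set $A'$, and then $r$ windows of length $w$.

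In every case, let $\gamma$ be $\min\{1,K\max(1,r)/(\ell N)\}$, rounded up to a multiple of $2^{-d}$.

In the third construction, let $\mathcal H$ be the set of patterns whose $\psi_0$ is at least the floor of the smallest pilot value of $\psi_0$. If $r\ge1$, a pairwise independent hash selects each element of $\mathcal H$ with probability $\gamma$, giving a set $A''$. If $r=0$, put $A''=\emptyset$. The anchor is $A'\cup A''$. The windows serve to enumerate $A''$ a few patterns at a time, so this set is never stored.

Conditioning on a subset of alternatives goes back at least to McFadden (1978), and counting in a hash cell to Stockmeyer (1983). Comparing a stored sample with later observations is the basis of the tester of Diakonikolas et al. (2019).

**Theorem 4** *Assume (2). For either type of estimator and all large $N$,*
$$\mathcal R\le\min\left\{1,\ \frac{d\log^2N}{n\min(1,\varrho)}\right\}.$$
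*If $\varrho/(d\log N)\to\infty$ and $\ell$ grows slowly enough, an anchored estimator within the budget satisfies*
$$(nI)^{1/2}(\hat\theta-\theta_0)\to\mathcal N(0,\mathrm{Id})$$
*in distribution along every sequence in $\mathcal Q$. Neither statement requires an evaluation at an unobserved pattern.*

The proof is given in Appendix B.

## 5. Characterization of the Minimax Error

### 5.1 Estimation of the Parameter

**Theorem 5** *Assume (2). For either type of estimator and all large $N$,*
$$\mathcal R\ge c\min\left\{1,\ \frac1n+\frac1{n\varrho\log^2N}\right\}.$$
*For distributed estimators, $\log^2N$ can be replaced by $\log N$.*

The proof is given in Appendix C. Theorems 4 and 5 differ by a factor $O(d\log^4N)$. In the following examples, $d=N^{o(1)}$.

**Example 1** Let $n=N^{5/4}$ and $k=N^{1/2}$. For all budgets $kd^{m+2}\le B\le N^{3/4}$, the minimax error exceeds $1/n$ by the factor $N^{1/4+o(1)}$. The factor then decreases as $N^{1+o(1)}/B$. The threshold for efficiency is $B=N^{1+o(1)}$, however many rounds are used.

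**Example 2** Let $n=N^a$ with $1<a<2$. The threshold for efficiency is $Ls=N^{2-a+o(1)}$. Thus an efficient estimator whose memory is polynomial in $d$ must make $N^{2-a-o(1)}$ passes.

### 5.2 Estimation of the Normalization Constant

**Corollary 6** *Assume (2) and $\varrho\log^2N\to0$. Then neither $\theta_0$ nor $\log Z_{\theta_0}$ can be estimated with error $O_P(n^{-1/2})$ uniformly over $\mathcal Q$.*

**Proof** The first claim follows from Theorem 5. For the second, consider the family with scalar parameter $t$ in Appendix C. There the probability $p_-$ that the first coordinate is $-1$ tends to $1/2$. Up to a relative error $o(1/n)$,
$$p_-Z_{\theta_0}=Ne^{-t/2}/4 .$$
Counting such observations estimates $p_-$ at the rate $n^{-1/2}$ and at most doubles $B$ or $s$. An estimator of $\log Z_{\theta_0}$ at this rate would thus give one of $t$. Appendix C excludes this. Its argument also applies to the doubled budget, because from (2) it uses only $n\le N^3$ and either $n/k\ge d^{m+2}$ or $\min(n,s)\ge d^{m+2}$. ■

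## 6. Conclusions

For black-box exponential models with a fixed number of parameters, we determined the communication and multi-pass memory needed for estimation without normalization, up to a factor $O(d\log^4N)$ in the error. A localized estimator attains these rates. Up to $2^d/(100N)$ additional model evaluations do not improve them.

The lower bounds are worst-case statements over $\mathcal Q$. They do not exclude better methods that exploit a known structure, such as the graph of a Boltzmann machine. Removing the remaining factor and allowing $m$ to grow are left open.

## Appendix A. Proof of Theorem 2

### A.1 Pinning

For $P\subset V$, let
$$\mathcal T_P=(\Pi,\,S\cap P,\,Y_1\cap P,\dots,Y_M\cap P),\qquad\mathcal F_P=(S,\mathcal T_P).$$
By (3), the lists are independent given $\mathcal F_P$. For $x,y\in S\setminus P$, define
$$p_{jx}=\Pr(x\in Y_j\mid\mathcal F_P),\quad\mu_{jx}=\mathbb E[z_{jx}\mid\mathcal F_P],\quad C^j_{xy}=\operatorname{Cov}(z_{jx},z_{jy}\mid\mathcal F_P).$$
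Inside $\mathbb E$, sums over $x,y$ run over $S\setminus P$ unless stated otherwise. Sums over $x\ne y$ run over ordered pairs.

Draw $\delta$ uniformly from $[0,1/2]$, and put each element of $V$ in $P$ independently with probability $\delta$, independently of all else. Write $\mathbb E_P$ for this average. Let $\Sigma^P$ and $\Omega^P$ omit the terms with $x\in P$. Their averages over $P$ are $\frac34\Sigma$ and $\frac34\Omega$, so Jensen's inequality gives
$$\|\mathbb E[\Sigma|\Pi]\|_2^2\le\tfrac{16}9\mathbb E_P\|\mathbb E[\Sigma^P|\mathcal T_P]\|_2^2,\qquad
\|\mathbb E[\Omega|\Pi]\|_2^2\le\tfrac{16}9\mathbb E_P\|\mathbb E[\Omega^P|\mathcal F_P]\|_2^2.\tag{5}$$
Thus revealing a constant fraction of all coordinates costs only a constant factor.

Let $\Phi\ge0$ be an increasing function on subsets of $V\setminus\{x\}$, and let $\bar\Phi$ be its mean on a uniformly random subset. Then
$$\mathbb E_P[1\{x\notin P\}\Phi(P)]\le\bar\Phi,\qquad
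\mathbb E_P\sum_{y\in V\setminus\{x\}}1\{x,y\notin P\}\{\Phi(P+y)-\Phi(P)\}\le2\bar\Phi.\tag{6}$$
The first inequality follows from monotonicity. For the second, note that the derivative in $\delta$ of the mean of $\Phi$ at density $\delta$ is the sum of its mean increments, and integrate over $[0,1/2]$.

Put $\iota_{jx}(P)=\mathbb E[b_x\mathrm{KL}(p_{jx},\eta)]$, where KL is the Bernoulli divergence. By convexity, $\iota_{jx}$ is increasing in $P$. Expand the mutual information $I(Y_1,\dots,Y_M;\Pi\mid S)\le H$ by the chain rule, ordering $V$ by independent uniform times. The result is the integral over $\delta\in[0,1]$ of the sum of the means of $\iota_{jx}$ at density $\delta$. Monotonicity and Pinsker's inequality therefore give
$$\sum_j\sum_{x\in V}\bar\iota_{jx}\le2H,\qquad\mathbb E[b_x\mu_{jx}^2]\le2\iota_{jx}(P).\tag{7}$$

### A.2 Part (b)

By conditional independence, different pairs of lists make orthogonal contributions to $\mathbb E[\Omega^P\mid\mathcal F_P]$. Consider lists 1 and 2, and put
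$$X=\sum_xz_{1x}z_{2x},\qquad W=\sum_x(z_{1x}-\mu_{1x})(z_{2x}-\mu_{2x}),\qquad v_{jx}=\mathbb E[z_{jx}^2\mid\mathcal F_P]>0,$$
with sums over $S\setminus P$. We have $\mathbb E[W\mid\mathcal F_P]=0$ and
$$\mathbb EX^2=\mathbb E\sum_xv_{1x}v_{2x},\qquad\mathbb EW^2=\mathbb E[XW]=\mathbb E\sum_{x,y}C^1_{xy}C^2_{xy}.$$
Hence
$$\|\mathbb E[X|\mathcal F_P]\|_2^2\le\mathbb E(X-W)^2\le\mathbb E\sum_x(\mu_{1x}^2v_{2x}+\mu_{2x}^2v_{1x})+\mathbb E\sum_{x\ne y}|C^1_{xy}C^2_{xy}|.\tag{8}$$

Define $\Psi_{1x}(P)=\mathbb E[b_x\mu_{1x}^2z_{2x}^2]=\mathbb E[b_x\mu_{1x}^2v_{2x}]$, and define $\Psi_{2x}$ symmetrically. Conditional independence and the Cauchy–Schwarz inequality give
$$\Psi_{1x}(P+y)-\Psi_{1x}(P)\ge\mathbb E[b_xb_y(C^1_{xy})^2v_{2x}/v_{1y}].$$
Moreover,
$$2|C^1_{xy}C^2_{xy}|\le(C^1_{xy})^2v_{2x}/v_{1y}+(C^2_{xy})^2v_{1y}/v_{2x}.$$
By (6), the average of (8) is at most $2\sum_{x\in V}(\bar\Psi_{1x}+\bar\Psi_{2x})$.

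To bound $\Psi_{1x}$, condition on $x\in S$ and put $e_j=\sqrt{p_{jx}/\eta}$ and $h_j=\|e_j-1\|_2$. The variables $e_1$, $e_2$ and $e_1e_2$ all have norm one. It follows that
$$\|e_1e_2-1\|_2=\|e_1-e_2\|_2\le h_1+h_2,\qquad\|e_2(e_1-1)\|_2\le h_1+2h_2 .$$
Also $\mu_{1x}^2\le16\eta(e_1-1)^2$ and $v_{2x}\le\eta(e_2^2+2)$. The conditional mean of $\mu_{1x}^2v_{2x}$ is thus at most $112\eta^2(h_1^2+h_2^2)$. Since $\eta(e_j-1)^2\le\mathrm{KL}(p_{jx},\eta)$, we obtain
$$\Psi_{1x}\le112\,\eta(\iota_{1x}+\iota_{2x}).$$
Summing over the pairs and using (5) and (7) proves (b). ■

### A.3 Part (a)

**Smoothing.** Put $\epsilon=(2M|V|)^{-3}$. Before generating the transcript, insert each element of $V$ in each list independently with probability $\epsilon$. The resulting transcript still has the form (3) in the original lists, and its factors satisfy
$$f_j(\pi,Y-x)\ge\epsilon f_j(\pi,Y+x).\tag{9}$$
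The two transcripts can be coupled to differ with probability at most $\epsilon M|V|$. We have $|\Sigma|\le2M|V|$ and
$$\|\mathbb E[\Sigma|\Pi]\|_2^2=\mathbb E\Sigma^2-\min_{|h|\le2M|V|}\mathbb E(\Sigma-h(\Pi))^2 .$$
Smoothing therefore changes this quantity by at most 2, and we may assume (9).

**Likelihood ratios.** Fix $P$ and a value of $\mathcal T_P$ of positive probability. The posterior of $S\setminus P$ is proportional to its prior times $\prod_jF_j(S)$, where $F_j(S)$ is the prior mean of $f_j$ over the unpinned part of $Y_j$. By (9), $F_j$ is positive for every value of $S\setminus P$. Since $1+z_{jx}=1\{x\notin Y_j\}/(1-\eta)$, distinct $x,y\in S\setminus P$ satisfy
$$\frac{F_j(S-x)}{F_j(S)}=1+\mu_{jx}=:\lambda_{jx}\in[\epsilon,2],\qquad
\frac{F_j(S-x-y)}{F_j(S)}=\lambda_{jx}\lambda_{jy}(1+c^j_{xy}),$$
where $c^j_{xy}=C^j_{xy}/(\lambda_{jx}\lambda_{jy})>-1$. Define
$$a_x=\prod_j\lambda_{jx}^{1/2},\qquad a_{xy}=a_xa_y\prod_j(1+c^j_{xy})^{1/2},\qquad\Lambda_{jx}=\prod_{i\ne j}\lambda_{ix}.$$

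For $J\subset\{1,\dots,M\}$, the product $\Lambda=\prod_{j\in J}\lambda_{jx}$ is the conditional mean of $\prod_{j\in J}(1+z_{jx})$. It therefore has mean one given $x\in S$. We claim that
$$\mathbb E[b_x(1-\sqrt\Lambda)^2]\le10\sum_j\mathbb E[b_x\mu_{jx}^2].\tag{10}$$
Condition on $x\in S$, and put $X=\sum_{j\in J}\mu_{jx}$ and $D=\sum_{j\in J}\mu_{jx}^2$. Conditional independence of the lists gives $\mathbb EX=0$ and $\mathbb EX^2=\mathbb ED$. If $D\le1/4$, then $2(1-\sqrt\Lambda)\le-\log\Lambda\le-X+D$. Otherwise $2(1-\sqrt\Lambda)\le2\le-X+X^2+9D$. Since $\mathbb E(1-\sqrt\Lambda)^2=2\mathbb E(1-\sqrt\Lambda)$, taking expectations proves (10).

**A correction with conditional mean zero.** Put $\beta=\rho/(1-\rho)$. For $x\in V\setminus P$, define
$$W_x(S)=\begin{cases}a_x(S),&x\in S,\\-\beta/a_x(S+x),&x\notin S,\end{cases}\qquad W=\sum_{x\in V\setminus P}W_x .$$
Removing $x$ from $S$ multiplies the posterior mass by $a_x^2/\beta$. Hence every function $h$ of $(S,\mathcal T_P)$ satisfies
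$$\mathbb E[W_xh]=\mathbb E[b_xa_x\{h(S)-h(S-x)\}].\tag{11}$$
In particular, $\mathbb E[W\mid\mathcal T_P]=0$. Write $\mathbb E[\Sigma^P\mid\mathcal F_P]=\Sigma_0-U$, where
$$\Sigma_0=\sum_{x\in V\setminus P}\frac{\rho-b_x}{1-\rho},\qquad U=\sum_j\sum_{x\in S\setminus P}\mu_{jx}.$$
Then
$$\|\mathbb E[\Sigma^P\mid\mathcal T_P]\|_2^2\le\mathbb E(\Sigma_0+W-U)^2.\tag{12}$$

Put $\Delta=\mathbb E\sum_x(1-a_x)^2=2\mathbb E\sum_x(1-a_x)$. We have $\mathbb E\Sigma_0^2=\beta|V\setminus P|$, and (11) gives
$$\mathbb EW_x^2=\beta,\qquad\mathbb E[W_x\Sigma_0]=-\mathbb E[b_xa_x]/(1-\rho).$$
For $x\ne y$ in $S\setminus P$, consider the four sets $S$, $S-x$, $S-y$ and $S-x-y$. The values of $W_xW_y$, multiplied by the posterior masses relative to $S$, are $a_xa_y$, $-a_{xy}$, $-a_{xy}$ and $a_xa_y$. Consequently,
$$\mathbb E(\Sigma_0+W)^2=\frac\Delta{1-\rho}+2\mathbb E\sum_{x\ne y}(a_xa_y-a_{xy}).\tag{13}$$

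Next, $\mathbb E[\Sigma_0U]=0$ because $\mathbb E[U\mid S]=0$. With $u_{jx}=a_x/\lambda_{jx}$, we also have
$$\mathbb EU^2=\mathbb E\sum_j\Big\{\sum_x\mu_{jx}^2-\sum_{x\ne y}C^j_{xy}\Big\},\qquad
\mathbb E[WU]=\mathbb E\sum_j\Big\{\sum_xa_x\mu_{jx}-\sum_{x\ne y}u_{jx}C^j_{xy}\Big\}.\tag{14}$$
The first identity is the law of total variance for $\sum_{j,x}z_{jx}$. The second follows from (11). Indeed, removing $x$ from $S$ conditions on $x\notin Y_j$, which changes $\mu_{jy}$ to $\mu_{jy}+C^j_{xy}/\lambda_{jx}$.

Let $g(t)=t-\log(1+t)\ge0$. The inequality $e^t\ge1+t$ gives
$$2(a_xa_y-a_{xy})\le\sum_j\{-u_{jx}u_{jy}C^j_{xy}+a_xa_yg(c^j_{xy})\}.$$
Insert this in (13) and combine it with (14). In (12), the terms linear in the off-diagonal entries of $C^j$ add up to
$$-\sum_{x\ne y}(1-u_{jx})(1-u_{jy})C^j_{xy}\le\sum_x(1-u_{jx})^2C^j_{xx},$$
where the inequality holds because $C^j$ is positive semidefinite.

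Put $\sigma^2=\eta/(1-\eta)\le1$. Then $C^j_{xx}=\lambda_{jx}(\sigma^2-\mu_{jx})$, so the last sum equals
$$\sum_x(\sigma^2-\mu_{jx})(\lambda_{jx}-2a_x+\Lambda_{jx}).$$
By the mean-one property of the products, its expectation is $\sigma^2\Delta+\mathbb E\sum_x(2a_x\mu_{jx}-\mu_{jx}^2)$. The second term cancels the remaining terms of $\mathbb EU^2-2\mathbb E[WU]$. We conclude that
$$\|\mathbb E[\Sigma^P\mid\mathcal T_P]\|_2^2\le(M+2)\Delta+G,\qquad G=\mathbb E\sum_j\sum_{x\ne y}a_xa_yg(c^j_{xy}).\tag{15}$$
By (6), (7) and (10), $\mathbb E_P\Delta\le40H$.

**The remainder.** Since $2a_xa_y\le\Lambda_{jx}\lambda_{jy}+\Lambda_{jy}\lambda_{jx}$,
$$G\le\mathbb E\sum_j\sum_{x\ne y}\Lambda_{jx}\lambda_{jy}g(c^j_{xy}).$$
Define
$$\Phi_{jx}(P)=\mathbb E\Big[b_xg(\mu_{jx})\prod_{i\ne j}(1+z_{ix})\Big]=\mathbb E[b_x\Lambda_{jx}g(\mu_{jx})].$$
Pinning a further element $y\in S$ changes $\lambda_{jx}$ to a variable $\lambda'$. Given $\mathcal F_P$, this variable has mean $\lambda_{jx}$ and is independent of the other lists. The conditional mean increase of $g(\mu_{jx})$ is thus the conditional mean of $g(\lambda'/\lambda_{jx}-1)$.

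The event $y\notin Y_j$ has conditional probability $(1-\eta)\lambda_{jy}\ge\lambda_{jy}/2$, and on it $\lambda'/\lambda_{jx}-1=c^j_{xy}$. Therefore
$$\Phi_{jx}(P+y)-\Phi_{jx}(P)\ge\tfrac12\mathbb E[b_xb_y\Lambda_{jx}\lambda_{jy}g(c^j_{xy})].$$
By (6), $\mathbb E_PG\le4\sum_j\sum_{x\in V}\bar\Phi_{jx}$.

On $[\epsilon-1,1]$ we have $g(t)\le4t^2\log(1/\epsilon)$. Also $\Lambda_{jx}\mu_{jx}^2\le2\mu_{jx}^2+2(1-\sqrt{\Lambda_{jx}})^2$. By (7) and (10),
$$\Phi_{jx}\le C\log(1/\epsilon)\sum_i\iota_{ix},\qquad\text{so}\qquad\mathbb E_PG\le CMH\log(1/\epsilon).$$
Substitution in (15) and (5) proves (a). ■

## Appendix B. Proof of Theorem 4

All probability statements hold along arbitrary sequences in $\mathcal Q$, and hence uniformly.

**The likelihood.** Put $I_A=p(A)\operatorname{Cov}_p(\phi\mid A)$ and $\mathcal I=\sum_{i\ \mathrm{test}}I_{A_i}$. Condition on the anchors and suppose that $\lambda_{\min}(\mathcal I)\to\infty$.

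At $\theta_0$, the gradient of (4) is a sum of independent, bounded, centered vectors with total covariance $\mathcal I$. After standardization it is asymptotically normal. The negative Hessian is a sum of independent, bounded, positive semidefinite matrices with mean $\mathcal I$. After standardization it converges to the identity, by Chebyshev's inequality. Moving to $\theta$ changes each conditional density, and hence each conditional covariance, by a factor within $e^{\pm2\|\theta-\theta_0\|}$. Concavity now shows that every $o(1)$-approximate maximizer satisfies
$$\mathcal I^{1/2}(\hat\theta-\theta_0)\to\mathcal N(0,\mathrm{Id}).\tag{16}$$

**The pilot.** Exchangeability gives $\mathbb E\,p(\mathcal H^c)\le1/(\ell+1)$. By (1), all pilot patterns have probability at least $1/(\ell^2N)$, except on an event of probability at most $1/\ell+\ell/N$. Outside that event, $p\ge e^{-3}/(\ell^2N)$ on $\mathcal H$, and so $|\mathcal H|\le2N$.

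A union bound then shows that every window contains all of $\mathcal H$, except with probability at most $2N^4\exp(-e^{-3}\ell\log N)=o(1)$. If $r\ge1$, Markov's inequality gives $|A''|\le Kr$ with probability $1-o(1)$.

**Implementation.** On $\|\theta\|\le2$, truncating the exponential series at degree $\lceil\log N\rceil$ gives a relative error smaller than every power of $1/N$. There are $O(d^m)$ coefficients. Since $n\le N^3$, floating-point arithmetic with $O(d)$ bits per number makes the total error in (4) uniformly $o(1)$.

In the distributed constructions, each machine reports its number of test observations in the anchor and their feature sum. With local anchors it also reports its Taylor coefficients. With shared anchors, these are computed from the published patterns and their values. Both constructions fit in $B$ bits if $c$ is small.

In the multi-pass construction, divide the $K$ anchor observations into $L$ equal chunks.

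- In pass $j$, store the distinct patterns of chunk $j$. Discard those that occur in a later chunk or belong to $A''$. Accumulate the coefficients and test statistics of the rest. This treats each element of $A'\setminus A''$ exactly once.
- In each window of each pass, retain the $K/L$ lexicographically first distinct elements of $A''$ beyond a cursor. At the end of the window, add their coefficients and advance the cursor. With probability $1-o(1)$, this enumerates $A''$ exactly.
- Accumulate the test statistics of $A''$ in the first pass. Membership is decided by the pilot threshold and an affine hash over $\mathbb F_{2^d}$.

The memory used is $O(dK/L+d^{m+1})$, which is at most $s$ for small $c$ and large $N$.

**Information in an anchor.** Put $v=(1,\phi^T)^T$ and $G_A=\sum_{\boldsymbol x\in A}p(\boldsymbol x)v(\boldsymbol x)v(\boldsymbol x)^T$. The matrix $I_A$ is a Schur complement of $G_A$, so $\lambda_{\min}(I_A)\ge\lambda_{\min}(G_A)$. Also, (1) implies $\lambda_{\min}(G_{\mathcal X})\ge\kappa/3$.

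In all three constructions, write $A'$ for the set of patterns among the $K$ anchor observations. Its inclusion indicators are pairwise negatively correlated. Their means $\pi(\boldsymbol x)=1-(1-p(\boldsymbol x))^K$ satisfy $p(1-\pi)/\pi\le1/K$.

Let $\mathcal B_1=\{p\ge\gamma/K\}$, on which $\pi\ge\gamma/2$. Put $\mathcal B_2=\mathcal H\setminus\mathcal B_1$ if $r\ge1$, and $\mathcal B_2=\emptyset$ otherwise. Their union has mass $1-o_P(1)$. For $r=0$, this follows from (1) and $\gamma/K\le2/(\ell N)$. Consider
$$\hat G=\sum_{\mathcal B_1\cap A'}\frac{p\,vv^T}{\pi}+\sum_{\mathcal B_2\cap A''}\frac{p\,vv^T}{\gamma}.$$
Given the pilot, its mean is $G_{\mathcal B_1\cup\mathcal B_2}$, and each of its unit quadratic forms has variance $O(1/K)$. Hence $\hat G=G_{\mathcal X}+o_P(1)$.

Since $G_A\succeq(\gamma/2)\hat G$, an anchor satisfies $\lambda_{\min}(I_A)\ge c\gamma$ with probability $1-o(1)$. For local anchors, Markov's inequality shows that at least half the machines have this property with probability $1-o(1)$. In every case, therefore, $\lambda_{\min}(\mathcal I)\ge cn\gamma$ with probability $1-o(1)$.

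**Conclusion.** In the distributed case, use the construction with the larger $K$. For either type of estimator, the definitions give
$$\gamma\ge\min\{1,\ c\varrho/(\ell^5d\log N)\}.$$
If the claimed bound on $\mathcal R$ equals one, output zero. Otherwise $n\gamma\to\infty$, and (16) gives squared error $O_P(1/(n\gamma))$. This proves the bound, since $\ell^5=o(\log N)$.

Finally, let $\varrho/(d\log N)\to\infty$, and let $\ell$ grow slowly enough. In the distributed case, $K/N\to\infty$ and $\mathbb E\,p(\mathcal X\setminus A')\le1/N+N/K\to0$. In the multi-pass case, $Ls\le n$ implies $n/(N\log N)\to\infty$, so that $r\ge1$, $\gamma=1$ and $A''=\mathcal H$. In both cases $\mathcal I/n=I+o_P(1)$, and (16) proves efficiency. ■

## Appendix C. Proof of Theorem 5

**The models.** Write a pattern as $(x,w)$, with a label $x\in\{\pm1\}^{\log_2N}$. Choose independent uniform tags $w(x)\in\{\pm1\}^{d-\log_2N}$, and let $V=\{x:x_1=1\}$. For $0\le t\le1/\sqrt m$, let $S$ contain each element of $V$ independently with probability $\rho=e^{-t}/2$. Set
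$$\phi(x,w)=\frac{(x_1,\dots,x_m)^T}{\sqrt m},\qquad\theta_0=(\sqrt m\,t/2,0,\dots,0)^T,$$
$$\psi_0(x,w)=\begin{cases}0,&x\in S,\ w=w(x),\\-\log2,&x\notin V,\ w=w(x),\\-2^d,&\text{otherwise}.\end{cases}$$
The patterns in the last line have total probability $o(N^{-3})$. At a cost $o(1)$ in total variation, we may assume that they are never observed. Labels are then drawn with weights $e^t$ on $S$ and $1/2$ off $V$. The distribution of $(x_1,\dots,x_m)$ converges in probability to the uniform one, so the model belongs to $\mathcal Q$ with probability $1-o(1)$.

Comparing two parameters at distance $c/\sqrt n$ in one such fixed model gives $\mathcal R\ge c/n$. In the distributed case, we may therefore assume that $n/(kN)$ is below a small constant.

**Removing the evaluations.** A run of the estimator does not depend on the tags of $V\setminus S$. It thus requests some $(x,w(x))$ with $x\in V\setminus S$ with probability at most $1/100$. At this cost in total variation, we answer every request as if $S=V$. After fixing the tags and the seed, the estimator is a deterministic procedure on the observed labels, and this procedure does not depend on $S$ or $t$.

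**Poisson sampling.** Let the labels arrive as independent Poisson processes with the above weights as rates. The total rate is at least $N/4$.

In the distributed case, give the machines consecutive intervals of length $8n/(kN)$, and let each use its first $n/k$ arrivals. In the multi-pass case, use the first $n$ arrivals in an interval of length $8n/N$, and add a position counter to the memory. By Poisson tail bounds, there are enough arrivals with probability $1-o(1)$. Otherwise the output is a default value.

The output has finitely many possible values. Let $J(t)$ be the Fisher information for $t$ of its distribution, with $S$ integrated out.

**Decomposing the score.** Fix $t$ and rescale time so that labels in $S$ have rate one. The total time becomes $T=8e^tn/N$. Let $\tau$ be the length of a machine's interval in the distributed case, and put $\tau=1/N$ in the multi-pass case.

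Take the largest integer $h\ge0$ with $2^h\tau\le\min(\log2,2T)$. Cover $[0,T]$ by $M=\lceil T/(2^h\tau)\rceil$ blocks of length $2^h\tau$, and bisect them repeatedly down to length $\tau$. The estimator ignores arrivals after $T$. The total length $T'$ of the blocks is at most $3T$, and either $M=1$ or $M\le CT$.

For an interval $E$, let $n_{E,x}$ be the number of arrivals of $x$, and put $z_{E,x}=e^{|E|}1\{n_{E,x}=0\}-1$. This is the variable of Section 3 with $\eta=1-e^{-|E|}$, where the list consists of the labels of $V$ arriving in $E$. If $E$ has halves $E'$ and $E''$, then
$$z_{E,x}=z_{E',x}+z_{E'',x}+z_{E',x}z_{E'',x}.$$
Summing this identity over all bisections, the joint score of $S$ and the arrivals becomes
$$\sum_{x\in V}\frac{\rho-b_x}{1-\rho}+\sum_{x\in S}(n_{[0,T'],x}-T')=\Sigma+\sum_{i=0}^{h-1}\Omega_i+\Xi.\tag{17}$$
Here $\Sigma$ is formed from the $M$ blocks, $\Omega_i$ is formed from the paired intervals of length $2^i\tau$, and
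$$\Xi=\sum_{|E|=\tau}\sum_{x\in S}(n_{E,x}-\tau+z_{E,x}).$$
Given $S$, the summands of $\Xi$ are independent and centered, with variance $e^\tau-1-\tau\le\tau^2$. Hence $\|\Xi\|_2^2\le3NT\tau$.

**Applying Theorem 2.** At each level $i=0,\dots,h$, the output is determined by a protocol among the intervals of that level. In the distributed case, its transcript is the board, so $H_i\le CB$. In the multi-pass case, its transcript consists of the memory states at the interval ends in all passes, so $H_i\le CLsT/(2^i\tau)$. Given the lists, the data in different intervals are independent of each other and of $S$. Integrating them out gives (3).

The quantity $\sqrt{J(t)}$ is the norm of the conditional mean of (17) given the output. We apply the triangle inequality and use the transcript of the appropriate level for each term. If $M=1$, the term $\Sigma$ contributes nothing, since $\mathbb E[\Sigma\mid Y_1]=0$. Theorem 2 thus gives
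$$\sqrt{J(t)}\le C\sqrt{T(1+H_h)\log N}\;1\{M>1\}+C\sum_{i<h}\sqrt{2^i\tau H_i}+\sqrt{3NT\tau}.$$
In the distributed case, the sum is geometric and $2^h\tau\le2T$. Therefore
$$J(t)\le CT(B\log N+n/k)\le Cn\varrho\log N .$$
In the multi-pass case, $h=O(\log N)$, and $H_h\le CLsT$ when $M>1$. Therefore
$$J(t)\le CLs(T^2\log N+T\log^2N)\le Cn\varrho\log^2N .$$

**Two-point comparison.** Let $J_*$ be the applicable upper bound, and put $t_1=\min\{m^{-1/2},1/(2\sqrt{J_*})\}$. As $t$ varies, the vector of square roots of the output probabilities moves with Euclidean speed $\sqrt{J(t)}/2$. The output distributions at $0$ and $t_1$ are therefore within $1/4$ in total variation.

This bound survives averaging over the tags and the seed. After restoring the true black box and the original sampling, the distance is at most $1/4+2/100+o(1)$.

Suppose an estimator had squared error below $t_1^2/16$ with probability at least $3/4$ throughout $\mathcal Q$. The two parameters are at least $t_1/2$ apart, so the same distance would be at least $1/2-o(1)$, a contradiction. Hence $\mathcal R\ge t_1^2/16$. Together with $\mathcal R\ge c/n$, this proves the theorem. ■

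## References

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41, 2012.

M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. Stochastic streams: Sample complexity vs. space complexity. In *ESA*, 2016.

I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

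I. Dinur. On the streaming indistinguishability of a random permutation and a random function. In *EUROCRYPT*, 2020.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

A. Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis*, 51, 2007.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Transactions on Information Theory*, 69, 2023.

S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658, 2023.

D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.

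A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

T. Takenouchi. Parameter estimation for unnormalized discrete models via empirically localized deformed Bregman divergence. arXiv:2609.30713, 2026.

T. Takenouchi and T. Kanamori. Statistical inference with unnormalized discrete models and localized homogeneous divergences. *Journal of Machine Learning Research*, 18:1–26, 2017.

M. Uehara, T. Kanamori, T. Takenouchi, and T. Matsuda. A unified statistically efficient estimation framework for unnormalized models. In *AISTATS*, 2020. arXiv:1901.07710.

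D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.
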